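# Learning Switching Concepts Against a Delayed Adversary

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose the target function switches among $k$ unknown concepts, and the learner pays for each mistake and each membership query. We ask how much an efficient learner must pay per switch. The answer is governed by the number $d$ of rounds the adversary needs in order to react to the learner.

For every class that is exactly learnable in polynomial time, we give an algorithm that pays $O(k/2^d+\log k)$ per switch when $d\ge1$. Once $d$ slightly exceeds $\log_2k$, and in particular when the switches are fixed in advance, it pays $(\frac12+o(1))\log_2k$. This is optimal even for a learner that is told the $k$ concepts. The algorithm runs in polynomial time for each $k$, with an exponent independent of $k$.

We also show that the delay is needed. If one-way functions exist, there is an exactly learnable class on which every polynomial-time learner pays at least $k/2$ per switch when $d=0$, and $\Omega(k/32^d+\log k)$ in general. Deterministic learners can be forced to pay an unbounded amount per switch even when $k=2$.

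## 1 INTRODUCTION

Imagine learning the behavior of a device that has a few modes of operation, each described by a finite automaton. The device changes mode without warning, and never stays in one mode long enough for its automaton to be learned. Since the modes recur, one would like to pay once for learning each of them. After that, a change of mode should cost an amount that does not depend on the size of the automata.

Blum and Chalasani [BC92] made this goal precise using competitive analysis. A learner is $\rho$-competitive if its mistakes and membership queries number at most $\rho$ per switch, plus a fixed polynomial. They gave a 1-competitive algorithm for two monotone disjunctions, and conjectured that ratio $k-1$ is possible for $k$ disjunctions. Their adversary is *strong*: it may switch in response to the most recent query. They also studied an *oblivious* adversary, which fixes its switches in advance, in a model with random examples.

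Later work has mostly considered prediction without queries. Bousquet and Warmuth [BW02], answering a question of Freund, showed how to track a small recurring set of experts. Their methods give a cost per switch logarithmic in $k$, but keep a weight for every concept in the class. Herbster, Pasteris and Tse [HPT20] obtained efficient regret bounds for kernel classes. Assos, Brahmbhatt and Hazan [ABH26] gave evidence that recurrence cannot be fully exploited in polynomial time in online convex optimization. As observed in [BC92], the problem without queries includes learning with worst-case one-sided noise, so one does not expect a general reduction to learning a single concept.

In this paper we give such a reduction using queries, and we determine what it requires of the adversary. We connect the two adversaries of [BC92] by a *delay* $d$: the adversary sees everything, but must commit to each active concept $d$ rounds ahead. It still chooses the examples adaptively and without delay. Similar adversaries have been studied in coding theory [DJLS10].

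Our main positive result (sections 3 and 4) applies to every class learnable in polynomial time from membership and equivalence queries. This includes finite automata [Ang87], monotone DNF formulas [Ang88], Horn formulas [AFP92] and decision trees [Bsh95]. For every $d\ge1$ we obtain ratio $O(k/2^d+\log k)$. For $d$ slightly above $\log_2 k$ we obtain the optimal ratio $(\frac12+o(1))\log_2k$. The running time and additive cost are a function of $k$ times a fixed polynomial, and for the optimal ratio they can instead be made quasi-polynomial in all parameters. With a longer delay, any ratio $k^a$ with constant $a>0$ is possible in time polynomial in $k$ as well.

Our main negative result (section 5) is that no such theorem holds for a quick adversary. Assuming one-way functions, the strong adversary can force ratio $k/2$ on an exactly learnable class. So for general classes, the linear growth in the conjecture of [BC92] cannot be avoided. With delay $d\ge 1$ the adversary can still force ratio $\Omega(k/(d\,16^d))$. Together the two results show that the best general ratio falls exponentially with the delay until it reaches $\Theta(\log k)$. In section 6 we show that randomization is necessary too.

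The gap between $\log k$ and $k$ resembles the gap between oblivious and adaptive adversaries in paging [FKL+91, BBK+94]. Here, however, it is purely computational. With unlimited time, ratio $O(\log k)$ is possible against every adversary.

## 2 NOTATION AND DEFINITIONS

Logarithms are to base 2. The parameter $n$ bounds the lengths of examples and of descriptions of concepts. A class $\mathcal C$ is *exactly learnable* if some deterministic algorithm $A$ identifies every $c\in\mathcal C$ from membership and equivalence queries in at most $M=\mathrm{poly}(n)$ steps. Its hypotheses may be arbitrary circuits. We assume $M\ge n$.

The adversary picks a *pool* of at most $k$ concepts from $\mathcal C$, where $k\ge2$ is known to the learner. In round $t$ one concept $f_t$ of the pool is active, and the learner does one of two things. It may query an example $x$ of its choice and receive $f_t(x)$. Or it may request an example $x$ from the adversary, predict its label, and then receive $f_t(x)$. Each query and each mistake costs 1. A *switch* occurs when $f_{t+1}\ne f_t$.

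The adversary sees the whole history, including all coins the learner has already tossed. It has *delay* $d$ if it must fix $f_1,\dots,f_{d+1}$ at the start and $f_{t+d+1}$ at the end of round $t$. Delay 0 is the strong adversary of [BC92]. An adversary that fixes all its switches in advance has every delay.

A learner is *$\rho$-competitive with overhead $B$* if it uses time at most $B$ per round and the following holds for every adversary of the given delay and every $\delta\le1/2$. With probability at least $1-\delta$, at all times its total cost is at most $\rho s+B\log(1/\delta)$, where $s$ is the number of switches so far.

Besides Azuma's inequality we use one standard tail bound. Let $X_1,X_2,\dots$ be 0/1 random variables, and let $p_i$ be the probability that $X_i=1$ given the past. Then each of the inequalities

$$\sum_{i\le j}X_i\le2\sum_{i\le j}p_i+\ln\tfrac1\delta,\qquad \sum_{i\le j}p_i\le2\sum_{i\le j}X_i+2\ln\tfrac1\delta \tag{1}$$

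holds for all $j$ simultaneously with probability at least $1-\delta$. This is the maximal inequality for the supermartingales $\exp\sum(X_i-2p_i)$ and $\exp\sum(p_i/2-X_i)$.

## 3 LEARNING SWITCHING CONCEPTS WITH A SCREEN

The learner never knows which concept answered a query, so it cannot simply run one copy of $A$ for each concept. Instead it grows a tree of runs of $A$, branching on both answers to each question, as in the conversion strategies of [CFHW96]. Every concept of the pool follows one path in this tree. The difficulty is to extend those paths without letting the tree grow exponentially.

The learner predicts using the hypotheses at the leaves. Occasionally, just after a round in which it was wrong or unsure, it makes a short burst of random queries. (Querying at random just after a mistake is an idea from [BC92].) A procedure that we call a *screen* uses the answers to select a few leaves for extension. In this section we show that a screen is all we need. Screens are constructed in section 4.

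### 3.1 PREDICTING FROM A LIST OF HYPOTHESES

We use the sleeping experts of Koolen, Adamskiy and Warmuth [KAW12], with a standard conversion from logarithmic loss to mistakes (see [CFH+97]). We add a "coin" expert that is cheap to wake, and we ignore rounds that are predicted confidently and correctly.

**Algorithm** Track:

*Given: a list $H$ of hypotheses and $0<\epsilon\le1/100$. Let $\alpha=\epsilon^2$.*

*The experts are the members of $H$ and a coin. On an example $x$, a hypothesis $h$ assigns probability 1 to the label $h(x)$, and the coin assigns $1/2$ to each label. Write $P_e(y)$ for the probability expert $e$ assigns to $y$. Each expert has an awake weight and an asleep weight, both initially $1/(2|H|+2)$. On each example:*

1. *Let $P(y)$ be the average of $P_e(y)$ under the awake weights, and let $\ell(y)=\log(1/P(y))$.*
2. *If $P(y)\ge1-\epsilon$ for some $y$, predict $y$. Otherwise predict 1 with probability $\ell(0)/(\ell(0)+\ell(1))$.*
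3. *Let $y$ be the true label. If $P(y)\ge1-\epsilon$, change nothing. Otherwise say that the round* counts, *and do the following.*

   (a) *Multiply the awake weight of each expert $e$ by $P_e(y)/P(y)$.*

   (b) *Simultaneously put to sleep a fraction $\alpha$ of each awake weight, wake a fraction $\alpha/k$ of each hypothesis's asleep weight, and wake a fraction $\alpha$ of the coin's.*

We ignore rounding, since polynomially many bits of precision change the bounds below by exponentially small amounts.

Mistakes occur only in counted rounds, and whether a round counts does not depend on the random prediction. In a counted round with label $y$, the probability of a mistake is at most $\ell(y)/2$. For a random prediction this holds because $P(0)P(1)\le1/4$, so that $\ell(0)+\ell(1)\ge2$. For a confident wrong prediction it holds because $\ell(y)\ge2$.

**Lemma 1** *Let $L$ be the sum of $\ell(y)$ over the first $T$ counted rounds. Assign an expert to each of these rounds, using at most $k$ hypotheses and never assigning one to a round in which it errs. Suppose the coin gets $u$ rounds, and the assignment consists of $p$ constant stretches, of which $p'$ belong to hypotheses. Then*

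$$\epsilon T\le L\le u+2p\log\tfrac1\alpha+p'\log k+6\alpha T+(k+1)\log(2|H|+2).$$

**Proof:** Each counted round has $P(y)<1-\epsilon$, which gives the lower bound.

The total weight is always 1. For each expert used, follow the part of its weight that is awake in exactly the rounds assigned to it. Each of these parts ends at most 1, and hence so does their product.

The product starts at no less than $(2|H|+2)^{-(k+1)}$. Step 3(a) multiplies it by $2^{L-u}$ in all. Waking and falling asleep multiply it by at least $\alpha^{2p}k^{-p'}$. The remaining factors from step 3(b) are at least $(1-\alpha)^2(1-\alpha/k)^k\ge2^{-6\alpha}$ per round. Now take logarithms. ■

Taking $H$ to be the whole class gives ratio $O(\log k)$ against any adversary, in exponential time. Our task is to find a short list.

### 3.2 BUILDING THE LIST

We keep a binary tree whose internal nodes are labeled by examples and whose edges are labeled 0 or 1. Each concept $c$ follows a path to a leaf $v(c)$. The *literals* of a leaf are the labeled examples on its path.

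Each leaf $v$ stores a state of $A$ waiting for an answer. We treat the final output of $A$ as one more equivalence query. If the pending query is an equivalence query, let $h_v$ be its hypothesis, and otherwise let $h_v\equiv0$. To *split* $v$ using an example $x^*$, we do the following.

- If $A$ is asking a membership query $x$, label $v$ by $x$ and give $A$ the corresponding answer in each child.
- Otherwise, label $v$ by $x^*$. The child that agrees with $h_v(x^*)$ keeps the same state. In the other child, $A$ receives $x^*$ as a counterexample.

A leaf at which $A$ fails or exceeds $M$ steps gets $h_v\equiv0$ and is never split. For $c\in\mathcal C$, the state at $v(c)$ always belongs to a legal run of $A$ on target $c$. So it never fails, and it advances at most $M$ times.

Fix $\epsilon\le1/100$ and a positive integer $r\le d+1$, and set

$$b=\max(r,\log k)+4\log\tfrac1\epsilon,\quad \beta=\frac{\epsilon^2}k,\quad \gamma=\frac\beta{2b},\quad \eta=\frac{\epsilon^2}{16(r+1)},\quad E=\Big\lceil\frac{kM}{\gamma\eta}\Big\rceil .$$

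**Algorithm** Screen-Learn:

*Given: a screen of size $\Lambda$, as defined below. Let $T$ be a sufficiently large fixed polynomial in $\Lambda E$. Start with a single leaf, and repeat the following* epoch. *After every $E$ epochs, discard the tree and start again.*

1. *Run a fresh copy of* Track, *with the list $H$ of all $h_v$, until $T$ rounds have counted. After each counted round, with probability $\epsilon^2/r$, make a* probe: *$r$ consecutive queries chosen by the screen.*
2. *Let the screen pass some of the leaves.*
3. *Choose $x^*$ uniformly from the $T$ counted examples. If at most $\Lambda$ leaves passed, split each of them using $x^*$.*

The tree always has depth at most $E$ and at most $1+\Lambda E$ leaves.

The *window* of a counted round $t$ is $(f_{t+1},\dots,f_{t+r})$. Since $r\le d+1$, the window is fixed before the learner decides whether to probe or what to ask. This is our only use of the delay. A concept $c$ is *heavy* in an epoch if at least $\beta T$ of the epoch's windows equal $(c,\dots,c)$.

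A *screen of size $\Lambda$ and tolerance $\sigma$* is a rule for choosing probes and passing leaves that runs in time polynomial in $T$. We require that, whatever happened earlier, the probability that the epoch ends with (A) or (B) false is at most $\eta/2$.

(A) At most $\Lambda$ leaves pass.

(B) If the epoch has fewer than $\sigma T$ switches, then $v(c)$ passes for every heavy $c$.

We allow $\sigma=\infty$.

**Lemma 2** *Given a screen of size $\Lambda$ and tolerance $\sigma$, Algorithm* Screen-Learn *is $\max\{(\frac12+10\epsilon)b,\ 3/\sigma\}$-competitive with overhead $(\Lambda E)^{O(1)}$.*

**Proof:** Call a completed epoch *good* if (A) and (B) hold, it has at most $2\epsilon^2T$ queries, and it has at most $L/2+\epsilon^2T$ mistakes, with $L$ as in Lemma 1. By Azuma's inequality, an epoch ends without being good with conditional probability at most $\eta$.

Call $c$ *settled* if $h_{v(c)}$ errs in fewer than $\gamma T$ of the counted rounds in which $c$ is active. Call the epoch *useful* if the leaf of some unsettled concept of the pool is split. This is determined before $x^*$ is drawn. In a useful epoch, the state of that concept advances with probability at least $\gamma$.

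Let $\rho_0=\max\{(\frac12+9\epsilon)b,\ 2/\sigma\}$. We claim that if an epoch with $s$ switches is good and not useful, then

$$\max(\text{cost of the epoch},\ \epsilon T/2)\le\rho_0s. \tag{2}$$

If $s\ge\sigma T$ this is clear, as the cost is at most $2T$. Otherwise (A) and (B) imply that every heavy concept is settled. Divide the epoch into its $s+1$ runs of a single active concept. In a run of an unsettled concept, assign the coin to every counted round. In a run of a settled concept $c$, assign $h_{v(c)}$, except that the coin takes the rounds in which $h_{v(c)}$ errs.

We bound the first three terms of Lemma 1. There are at most $k\gamma T$ exceptions. Each adds one coin round, at most one coin stretch and at most one hypothesis stretch, so together they contribute at most $2bk\gamma T=\epsilon^2T$. In a run of an unsettled concept, every counted round but the last $r$ has a window consisting of that concept alone. Unsettled concepts are not heavy, so there are at most $k\beta T=\epsilon^2T$ such rounds. What remains is at most $b$ per run. For large $T$, therefore,

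$$L\le(s+1)b+8\epsilon^2T+(k+1)\log(2|H|+2)\le sb+9\epsilon^2T .$$

Since $\epsilon T\le L$, we get $L\le sb/(1-9\epsilon)$. Both quantities on the left of (2) are at most $(\frac12+3\epsilon)L$, and (2) follows.

It remains to count the other epochs. Among the first $j$ epochs there are at most $kM(j/E+1)$ in which the state of a pool concept advances. Apply the first inequality of (1) to the epochs that are not good, and the second to the advances. With probability $1-\delta$, for all $j$, at most $4\eta j+D$ of the first $j$ epochs violate (2), where $D=O(kM\log(1/\delta)/\gamma)$.

So if $j'$ completed epochs satisfy (2), at most $8\eta j'+2D$ do not. Any epoch, finished or not, costs at most $(r+1)T$. Let $s$ now be the total number of switches. By (2) we have $j'\le2\rho_0s/(\epsilon T)$, so the total cost is at most

$$\rho_0s+(r+1)T(8\eta j'+2D+1)\le(1+\epsilon)\rho_0s+(r+1)T(2D+1).\qquad■$$

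## 4 LEARNING CONCEPTS SWITCHED BY A DELAYED ADVERSARY

We now give three screens. Their sizes do not depend on the current number of leaves, which is what keeps the tree small. If the tree is a single leaf, each screen makes no queries and passes it.

### 4.1 SCREENING WITH SHORT PROBES

For a sequence $q$ of $r$ examples and $y\in\{0,1\}^r$, let $F(q,y)$ be the fraction of the epoch's windows whose $i$th concept gives $q_i$ the label $y_i$ for all $i$. Suppose each probe is drawn uniformly from a set $\mathcal Q$ of size $(\Lambda E)^{O(1)}$, fixed at the start of the epoch. Given a window, each $q\in\mathcal Q$ is asked with probability $\epsilon^2/(r|\mathcal Q|)$. So by Azuma's inequality, rescaling the observed counts gives estimates $\tilde F(q,y)$ that are all within $\beta/8$ of the truth, except with probability $\eta/2$. We assume this accuracy in the next two proofs. Let $r_0=\lceil\log(4/\beta)\rceil$.

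The first screen rests on the following observation. A concept that separates two examples can be made to produce any of the $2^r$ answer strings, by asking those two examples in a suitable order. To make the examples look alike, the adversary must produce all these strings when just one example is repeated. It can do that only by switching.

**Lemma 3** *For $2\le r\le r_0$ there is a screen of size $2^{2^k}$ and tolerance $\beta2^r/5$. For $r=r_0$ its tolerance is infinite.*

**Proof:** Let $\mathcal Q$ be the union of the sets $\{x,x'\}^r$ over examples $x,x'$ in the tree. Join $x$ and $x'$ by an edge if $|\tilde F(q,y)-\tilde F(q',y)|\le\beta/4$ for all $q,q'\in\{x,x'\}^r$ and all $y$. Pass a leaf if its literals agree with some labeling that is constant on each component of this graph.

Two examples that no pool concept separates are joined, so there are at most $2^k$ components. Each labeling agrees with only one leaf. This proves (A).

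Suppose $c$ is heavy and $v(c)$ does not pass. Then $c(x)\ne c(x')$ for some joined pair. For every $y$ there is a $q\in\{x,x'\}^r$ that $c$ answers with $y$, and $F(q,y)\ge\beta$ for this $q$. Hence

$$F((x,\dots,x),y)\ge\beta/2\quad\text{for all }y\in\{0,1\}^r .$$

For $r=r_0$ this is impossible, because these fractions sum to 1.

In general, a window that answers $(x,\dots,x)$ with $y$ has a switch wherever $y_i\ne y_{i+1}$. So the average window contains at least $(\beta/2)2^r(r-1)/2$ switches. Each switch lies in at most $r-1$ windows, and at most $r$ of these switches fall outside the epoch. The epoch therefore has at least $\beta2^rT/4-r\ge\beta2^rT/5$ switches. ■

The second screen has a much better dependence on $k$. The threshold $2^r>1/\beta$ behind it also appears in the work of Meister and Valiant [MV18] on unreliable evaluators.

**Lemma 4** *For $r=r_0$ there is a screen of size $(E+1)^r$ and infinite tolerance.*

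**Proof:** Let $\mathcal Q$ contain every sequence of $r$ examples from a single path, with repetitions allowed. Pass a leaf if $\tilde F(q,y)\ge3\beta/4$ whenever all the pairs $(q_i,y_i)$ are among its literals. The leaf of a heavy concept passes.

Consider the subtree formed by the paths to passing leaves. As in [EH89], a leaf has *rank* 0, a node with two children of equal rank $j$ has rank $j+1$, and any other node has the largest rank of its children. By induction on $E$, a tree of depth at most $E$ and rank at most $j$ has at most $\sum_{i\le j}\binom Ei\le(E+1)^j$ leaves. So it is enough to show that the rank is less than $r$.

If it is not, some node has two subtrees of rank at least $r-1$. Choosing such nodes recursively gives a complete decision tree of depth $r$, each of whose branches consists of literals of a passing leaf. A window follows exactly one branch when its $i$th concept answers the $i$th question. But each of the $2^r$ branches is followed by at least a $\beta/2$ fraction of the windows, and $2^r\beta/2>1$. ■

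### 4.2 SCREENING IN TIME POLYNOMIAL IN $k$

With longer probes we cannot afford to try all sequences of literals. Instead we search on-line for a sequence that refutes the leaf. Call a leaf *$\lambda$-close* if there is a distribution on the pool under which each of its literals is violated with probability at most $\lambda$.

**Lemma 5** *For $0<\lambda\le1/256$, a tree of depth at most $E$ has at most $k^4(E+1)^{8\log k/\log(1/\lambda)}$ leaves that are $\lambda$-close.*

We defer the proof to the appendix.

We use the bandit algorithm Exp3.P ([ACFS02]; see [CL06, Theorem 6.10]). It has $K$ arms and $T$ plays. Before each play, an adaptive adversary assigns each arm a reward in $[0,1]$, and the algorithm sees only the reward of the arm it picks. With probability $1-\delta$, its total reward is within $O(\sqrt{KT\log(KT/\delta)})$ of that of the best arm. This also covers a variable number of plays up to $T$, by padding with zero rewards.

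**Lemma 6** *If $\lambda=2\ln(4/\beta)/r$ is at most $1/256$, there is a screen of infinite tolerance whose size is the bound in Lemma 5.*

**Proof:** For each leaf $v$ and each $i\le r$, keep a copy of Exp3.P whose arms are the literals of $v$. A probe picks a leaf uniformly. For $i=1,\dots,r$ in turn, it lets the $i$th copy for that leaf pick a literal, and queries its example. The probe *survives* step $i$ if the first $i$ answers agree with the chosen literals. At step $i$, a literal has reward 1 if the probe survived step $i-1$ and the active concept violates the literal. Otherwise its reward is 0.

Let $m=\epsilon^2T/(r|H|)$, where $|H|$ is the number of leaves. Pass a leaf if at least $\beta m/2$ of its probes survive step $r$. For large $T$, the following all hold except with probability $\eta/2$:

- each leaf gets at most $2m$ probes;
- for each heavy $c$, at least $\beta m/2$ probes of $v(c)$ fall on the window $(c,\dots,c)$;
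- each copy of Exp3.P earns within $\lambda\beta m/4$ of its best arm.

The second statement gives (B).

For (A), take a passing leaf, and let $N_i$ be the number of its probes that survive step $i$. Since $N_r/N_0\ge\beta/4$, some $i$ has $N_i/N_{i-1}\ge(\beta/4)^{1/r}\ge1-\lambda/2$. The $i$th copy earned $N_{i-1}-N_i\le\lambda N_{i-1}/2$. As $N_{i-1}\ge\beta m/2$, no arm has total reward above $\lambda N_{i-1}$. So the distribution of the concepts active at step $i$ of these $N_{i-1}$ probes shows that the leaf is $\lambda$-close. Now apply Lemma 5. ■

Combining the three screens with Lemma 2 gives our main positive result.

**Theorem 7** *Let $\mathcal C$ be exactly learnable, and let an adversary of delay $d$ switch among $k$ of its concepts.*

*(a) If $d\ge1$, there is an $O(k/2^d+\log k)$-competitive learner with overhead $2^{O(2^k)}\mathrm{poly}(n)$.*

*(b) If $k\ge4$ and $d\ge\log k+2\log\log k+16$, there is a $(\frac12\log k+O(\log\log k))$-competitive learner. Its overhead is the smaller of $2^{O(2^k)}\mathrm{poly}(n)$ and $(nk)^{O(\log k)}$.*

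*(c) For each constant $a\in(0,1)$ and all large enough $k$, if $d\ge k^a$, there is a $k^a$-competitive learner with overhead $(nk)^{O(1/a)}$.*

**Proof:** For (a), use Lemma 3 with $\epsilon=1/100$ and $r=\min(d+1,r_0)$. Then $b=O(\log k)$ and $3/\sigma=O(k/2^d)$.

For (b), take $\epsilon=1/(100\log k)$ and $r=r_0$, which is at most $d+1$. Then $b=\log k+O(\log\log k)$. Use Lemma 3 or Lemma 4.

For (c), use Lemma 6 with $\epsilon=1/100$ and $r=\lceil k^a\rceil$. For large $k$ we have $0.6\,b\le k^a$ and $\lambda\le k^{-a/2}$, so $\Lambda\le k^4(E+1)^{16/a}$. ■

## 5 COMPETING WITH A QUICK ADVERSARY IS HARD

In this section and the next we assume that there are one-way functions secure against polynomial-size circuits. There is then a pseudorandom function family $\Phi_\kappa:\{0,1\}^n\to\{0,1\}$ with keys $\kappa\in\{0,1\}^n$ [GGM86, HILL99]. That is, $\Phi_\kappa(x)$ is computable in polynomial time, and no polynomial-size oracle circuit distinguishes $\Phi_\kappa$, for random $\kappa$, from a random function with non-negligible advantage.

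A familiar way to make such a function learnable is to store its key where queries can find it (see, for example, [Fel09]). We store the key so that it can be read from any one concept, but can be hidden by occasional switches.

A concept of the class $\mathcal K$ is given by a key $\kappa$ and a nonconstant function $g:[n]\to\{0,1\}$. It has two kinds of examples:

- a string $x\in\{0,1\}^n$ has label $\Phi_\kappa(x)$;
- a *table entry* $(j,i_0,i_1)\in[n]^3$ has label $g(i_{\kappa_j})$.

This class is learnable with $2n$ membership queries. The entries $(1,i,i)$ reveal $g$. For any $i_0,i_1$ with $g(i_0)=0$ and $g(i_1)=1$, the entry $(j,i_0,i_1)$ then has label $\kappa_j$.

A *masking strategy* is an adversary whose pool consists of nonconstant functions on a fixed finite set $V$, and whose answers have the same distribution for every fixed sequence of queries. It yields an adversary for $\mathcal K$ with the same delay and pool size, as follows. Fix a surjection from $[n]$ onto $V$, so that each function in the pool serves as a $g$. Use one random key for all the concepts. A table query is then a query to the masking strategy. In any other round, give the strategy a dummy query, or, if $d=0$, let it pause. When asked for an example, supply a uniformly random string.

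**Lemma 8** *Run a polynomial-time learner against this adversary for $t$ rounds, where $n\le t\le\mathrm{poly}(n)$, and let $t'$ be its number of queries. With probability $1-o(1)$ as $n\to\infty$, its cost is at least $t'+(t-t')/2-t^{2/3}$.*

**Proof:** Fix the key, the examples and the learner's coins. Each query to the masking strategy is now a function of its earlier answers. The probability of an answer string is therefore its probability under the fixed query sequence that it induces, and this is the same for all query sequences. So the answer string is independent of the key, the examples and the coins.

Given that string, the run can be simulated by a polynomial-size circuit with an oracle for $\Phi_\kappa$. Replace the oracle by a random function. Except with probability $t^22^{-n}$, every example is new when it is presented, and a prediction on a new example is wrong with probability $1/2$. Azuma's inequality gives the bound for a random function, and pseudorandomness transfers it to $\Phi_\kappa$. ■

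Masking is easy for the strong adversary, which can repair the effect of each query at once. With a delay, the learner gets several more queries before any repair. Those answers have to be disguised in advance, without knowing the queries.

**Lemma 9** *Let $d\ge1$, let $m$ be a power of 2, and suppose $\theta=94\,d\,16^d/m$ is at most $1/100$. There is a masking strategy of delay $d$, with fewer than $4m$ functions, whose expected number of switches in $t$ rounds is at most $29\theta(t+d)$.*

The construction is in the appendix.

**Theorem 10** *Fix $k\ge2$ and $d\ge0$. Suppose a learner for $\mathcal K$ is $\rho$-competitive against delay $d$, with $\rho$ independent of $n$ and overhead polynomial in $n$.*

*(a) In all cases, $\rho\ge\frac12\lfloor\log k\rfloor$. This holds even if the learner has unlimited time and is told the pool.*

*(b) If $d=0$, then $\rho\ge k/2$.*

*(c) If $d\ge1$, then $\rho=\Omega(k/(d\,16^d))$.*

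**Proof:** Let $B$ be the overhead, and take $t=nB$ and $\delta=1/4$. With probability at least $3/4$, the cost of the first $t$ rounds is at most $\rho s+o(t)$.

(a) Let $h=\lfloor\log k\rfloor$. Fix the key, and fix $g$ outside $[h]$ to be nonconstant. Every $h$ rounds, redraw $g(1),\dots,g(h)$ uniformly. All these draws can be made in advance. A round reveals at most one value of $g$, so the adversary can always offer an entry $(1,i,i)$ whose current label is unrevealed. With high probability the cost is at least $t/2-o(t)$, while $s\le t/h$.

(b) Let $V=[k]$, and let the pool be the indicator functions of the points. Start at a uniformly random one. After answering 1, redraw uniformly. After answering 0 to a query $q$, move to the indicator of $q$ with probability $1/k$, and otherwise stay.

Given the history, the active function is always uniform. Indeed, after an answer 0, the point $q$ has probability $1/k$ and every other point has probability $(1-1/k)/(k-1)=1/k$. So the answers are independent bits of mean $1/k$, and this is a masking strategy.

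A switch requires either an answer 1 or a move of probability $1/k$. Hence $s\le2t'/k+o(t)$ with high probability. By Lemma 8, with positive probability

$$t'+(t-t')/2\le(2\rho/k)\,t'+o(t),$$

which is impossible for $\rho<k/2$.

(c) If $k/(d\,16^d)$ is below a suitable constant, use (a). Otherwise apply Lemma 9 with $m$ the largest power of 2 such that $4m\le k$. By Markov's inequality, $s\le58\theta(t+d)$ with probability at least $1/2$. By Lemma 8, the cost is at least $t/2-o(t)$ with probability $1-o(1)$. So $\rho\ge1/(116\theta)$. ■

By Theorems 7 and 10, the least delay at which every exactly learnable class has an efficient $O(\log k)$-competitive learner lies between $(\frac14-o(1))\log k$ and $\log k+O(1)$.

## 6 IS RANDOMIZATION NECESSARY?

A deterministic learner gains nothing from a delay, since the adversary can foresee its queries. In fact it can have no ratio that depends on $k$ alone.

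**Theorem 11** *There is an exactly learnable class on which every deterministic learner with polynomial overhead has ratio $\Omega(n)$, even for $k=2$ and with all switches fixed in advance.*

**Proof:** Here a concept is given by $n$ strings $\kappa^1,\dots,\kappa^n\in\{0,1\}^n$. The example $(i,j)$ is labeled by bit $j$ of $\kappa^i$. A string $x\in\{0,1\}^n$ is labeled by $\Phi_\kappa(x)$, where $\kappa=\kappa^1\oplus\dots\oplus\kappa^n$. Descriptions have length $n^2$, and $n^2$ membership queries identify a concept.

Choose a concept $c$ and an index $i$ at random, and obtain $c'$ from $c$ by redrawing $\kappa^i$. Supply random strings as examples. Use $c'$ in the rounds in which the learner queries some $(i,j)$, and $c$ in all others. The learner is deterministic, so this whole sequence can be computed in advance.

The strings the learner can read are uniform and independent of $\kappa$ and $i$. As in Lemma 8, its cost in $t=nB$ rounds is at least $t/2-o(t)$ with high probability, where $B$ is the overhead. Its view is independent of $i$, so $c'$ is used in at most $t/n$ rounds in expectation. Thus $s\le4t/n$ with probability at least $1/2$. ■

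## 7 REMARKS AND OPEN PROBLEMS

Our upper bounds begin at delay 1, so they do not settle the conjecture of [BC92], which concerns disjunctions and delay 0. Our lower bounds use classes built for the purpose. It would be interesting to know whether the strong adversary can force ratio $k^{\Omega(1)}$ for finite automata.

The ratio falls exponentially with the delay, but we know only that the base lies between 2 and 16. What is its value?

Finally, the overhead in Theorem 7(a) is doubly exponential in $k$, and at the optimal ratio we have reduced it only to a quasi-polynomial. We do not know whether ratio $O(\log k)$ is possible in general with overhead polynomial in both $n$ and $k$.

## APPENDIX

**Proof of Lemma 5:** We use a weighted majority argument [LW94]. Let $\tau=\sqrt\lambda\le1/16$. Give each pool concept weight 1 at the root. For an edge, let $P$ be the fraction of the weight at its upper end that agrees with its literal. Call the edge *free* if $P>1-\tau$, *rare* if $P<\tau$, and *ordinary* otherwise. Each internal node has either two ordinary edges, or one free edge and one rare edge.

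Across a free edge, leave the weights unchanged. Across any other edge, multiply the weights of the disagreeing concepts by $\tau$. This multiplies the total weight by $\phi=P+\tau(1-P)\le e^{-\tau/2}$. On a rare edge $\phi\le2\tau$. On an ordinary edge $\phi\le\sqrt P$, because $\sqrt P\ge\tau(1+\sqrt P)$.

Suppose a $\lambda$-close leaf has $m$ non-free edges on its path. Some concept violates at most $\lambda m$ of them, so $k\prod\phi\ge\tau^{\lambda m}$, where the product is over these edges. Since $\tau\ln(1/\tau)\le1/4$, each of these edges has $\sqrt\phi\le e^{-\tau/4}\le\tau^\lambda$. It follows that $\prod\phi\ge k^{-2}$. Hence the path has at most

$$j=\frac{2\log k}{\log(1/(2\tau))}\le\frac{8\log k}{\log(1/\lambda)}$$

rare edges, and the product of $P$ over its ordinary edges is at least $k^{-4}$.

There are at most $(E+1)^j$ choices for the set of depths of the rare edges. Fix one, and walk down from the root. Choose between ordinary edges with probabilities $P$. At other nodes, take the rare edge exactly when its depth is in the set. This walk reaches each $\lambda$-close leaf having that set with probability at least $k^{-4}$. So there are at most $k^4$ such leaves. ■

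**Proof of Lemma 9:** The strategy usually stays with the indicator of a single point. Occasionally it plays random parity functions for a few rounds. Their signs are correlated so as to cancel exactly the information that the indicators leak. Notation in this proof is local to it.

*The pool.* Write labels as $\pm1$, and let $V=\{0,1\}^{\log m}$. Let $u_i(q)=1-2[q=i]$ and $\chi_a(q)=(-1)^{a\cdot q}$. The pool consists of all $\pm u_i$, and all $\pm\chi_a$ with $a\ne0$.

Put $\mu=1-2/m$, so that $\mu^{2d}\ge1/2$. For a sign $\sigma$, to *play* $\sigma\chi_a$ means to draw, with fresh coins, a pool function whose pointwise mean is $\mu\sigma\chi_a$. For $a=0$, take $\sigma u_i$ with $i$ uniform. For $a\ne0$, take $\sigma\chi_a$ and negate it with probability $1/m$.

Divide time into blocks of $d$ rounds. The *plan* of a block is either a single $u_i$ used throughout, or a list of signed characters to be played. Delay $d$ allows the plan of block $j+1$ to be chosen, and its functions drawn, at the end of block $j-1$.

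*Responses.* A measure on plans assigns to each query sequence $q$ a measure on answer strings $y$. Call this assignment its *response*. For any linear combination $R$ of responses, define coefficients $R[S,a]$, for sets $S$ of rounds and $a\in V^S$, by

$$\int\prod_{s\in S}y_s\;dR(q)=\sum_aR[S,a]\prod_{s\in S}\chi_{a_s}(q_s).$$

These coefficients determine $R$. Write $|R|$ for the array of their absolute values, and call the sum of an array its *size*. We compare arrays entrywise. The product $R\otimes R'$ on two blocks has as coefficients the products of those of $R$ and $R'$.

On one block, let $N$ be the response that always answers $+1$, and let $U$ be the uniform response. Then $|N|$ and $|U|$ have sizes $2^d$ and 1. Let $P_i$ be the unit mass on the plan $u_i$, and write its response as $N+D_i$. Write the response of using $u_i$ for two blocks as $N\otimes N+D'_i$. We have

$$\prod_{s\in S}u_i(q_s)-1=\sum_{\emptyset\ne I\subseteq S}(-2)^{|I|}\,[q_s=i\text{ for all }s\in I].$$

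Each bracket is the indicator of an affine subspace, and so is its sum over $i$. The Fourier coefficients of such an indicator have absolute values summing to 1. So $|D_i|$ and $|\sum_iD_i|$ have size at most $\sum_S3^{|S|}=4^d$. Likewise $|D'_i|$ and $|\sum_iD'_i|$ have size at most $16^d$. By translation, $|D_i|$ and $|D_i'|$ do not depend on $i$. Define

$$G=|D_0|+\Big|\sum_iD_i\Big|,\qquad G'=|D'_0|+\Big|\sum_iD'_i\Big|,$$

$$K=|N|+|U|+G,\qquad W=\frac dm\,(G'+5K\otimes K).$$

Then $K$ has size at most $3\cdot4^d$, and $W$ has size at most $47d\,16^d/m=\theta/2$.

*Tickets.* A *ticket* is a pair $\tau=(S,a)$, where $S$ is a set of rounds in two consecutive blocks that meets the second, and $a\in V^S$. Fix weights $w_\tau\ge2W[\tau]$ with sum $\theta$.

To use $\tau$ with *bias* $b\in[-1,1]$, play $\sigma_s\chi_{a_s}$ in each round $s$ of the two blocks, taking $a_s=0$ for $s\notin S$. The signs are uniform and independent, except for the last one in $S$. That sign is chosen so that $\prod_{s\in S}\sigma_s$ has mean $b$ and is independent of the other signs. Every other nonempty product of signs then has mean 0. So the response is $U\otimes U$ with one extra coefficient, $b\mu^{|S|}$ at $\tau$.

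The first block does not depend on $b$. Let $O_\tau$ be the distribution of its plan, marked with $\tau$. Its response is $U$.

*The invariant.* Let $p=(1-17\theta)/(m-d)$, so that $p\le(1-2\theta)/m$. Fix the query sequence. The strategy designates certain blocks as *regular*. For a regular block, the distribution $\pi$ of its plan, given all earlier answers, will satisfy two conditions.

(i) Its response is $(1-z)N+zU$, where $z\in[0,12\theta]$ depends on the earlier answers but not on the queries.

(ii) We have $\pi=p\sum_{i\notin Y}P_i+\sum_\tau w_\tau O_\tau+J$, for some set $Y$ of $d$ points and some nonnegative measure $J$.

The first block is regular, with the following distribution $\pi_0$. Put mass $(1-2\theta)/m$ on each $P_i$ and mass $w_\tau$ on each $O_\tau$. Spend the remaining mass $\theta$ on tickets confined to one block, defined in the same way, with biases that cancel $\frac{1-2\theta}m\sum_iD_i$. This needs mass at most $2\cdot4^d/m\le\theta$. Then (i) holds with $z=2\theta$, and (ii) holds for any $Y$.

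*Choosing the next plan.* Just before a regular block, the strategy knows both its plan and $\pi$. It assigns the plan at random to one of the terms in (ii), in proportion to their masses at that plan. It then chooses the next plan as follows. In a term $pP_i$, it keeps $u_i$. In a term $w_\tau O_\tau$, it completes the ticket with a bias $b_\tau$ specified below. In the term $J$, it draws independently from

$$\nu=\sum_\tau\frac{w_\tau}{2\theta}O_\tau+\xi\sum_{i\in Y}P_i+\frac{1/2-d\xi}m\sum_iP_i,\qquad\text{where }\xi=\frac1{4\theta m}.$$

Note that $1/(2m)\le d\xi\le1/2$. So $\nu$ is a distribution, and its response is $(N+U)/2+\Delta$ with $|\Delta|\le d\xi G$. By (i) and (ii), the response of $J$ is $J_0-p\sum_{i\notin Y}D_i$, where

$$J_0=(17\theta-z)N+(z-\theta)U .$$

If all biases were 0, the response of the two blocks would be $Q+Z$, where

$$Q=(1-17\theta)\,N\otimes N+\theta\,U\otimes U+J_0\otimes\tfrac{N+U}2,$$

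$$Z=p\sum_{i\notin Y}D'_i+J_0\otimes\Delta-p\sum_{i\notin Y}D_i\otimes\Big(\tfrac{N+U}2+\Delta\Big).$$

We have $|\sum_{i\notin Y}D_i|\le dG$, $|\sum_{i\notin Y}D'_i|\le dG'$ and $|J_0|\le17\theta K$. Therefore

$$|Z|\le\frac dm\Big(G'+\big(\tfrac{17}4+\tfrac12\big)K\otimes K\Big)\le W.$$

Both $Q$ and $Q+Z$ restrict to $(1-z)N+zU$ on the first block. So every nonzero coefficient of $Z$ is at a ticket. Choose $b_\tau\in[-1,1]$ with $w_\tau b_\tau\mu^{|S|}=-Z[\tau]$, which is possible because $w_\tau\mu^{|S|}\ge W[\tau]$. The response of the two blocks is now exactly $Q$. It depends on $z$, and on none of the queries.

*Restoring the invariant.* Call a block *quiet* if all its answers are $+1$. Suppose a regular block is not quiet. The next block is then irregular, and is played as already planned. Its conditional response is obtained from $Q$, so it does not depend on the queries. The block after it is drawn independently from $\pi_0$ and is regular.

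If a regular block is quiet, the next block is regular, and we must check (i) and (ii). The mass that $J_0$ gives to the quiet string is $x=17\theta-z+(z-\theta)2^{-d}$, which lies in $[0,17\theta]$. Conditioning $Q$ on a quiet first block gives $(1-z')N+z'U$, where

$$0\le z'=\frac{\theta2^{-d}+x/2}{1-z+z2^{-d}}\le\frac{9\theta}{1-12\theta}\le12\theta .$$

This is (i).

For (ii), let $Y'$ be a set of $d$ points containing those just queried. A regular block is quiet with probability at least $1-z$, and the terms other than $J$ have total mass $1-16\theta$. So the probability of being in the term $J$ and quiet is at least $16\theta-z\ge4\theta$. Jointly with a quiet block, the next plan therefore has

- mass at least $p$ on each $P_i$ with $i\notin Y\cup Y'$, from keeping $u_i$;
- mass at least $4\theta\xi=1/m\ge p$ on each $P_i$ with $i\in Y$, from $\nu$;
- mass at least $4\theta\cdot w_\tau/(2\theta)\ge w_\tau$ on each $O_\tau$, from $\nu$.

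Conditioning only increases these masses, so (ii) holds with $Y'$.

We have shown that the answers in each block, given the earlier answers, have a distribution that does not depend on the queries. So this is a masking strategy.

Finally, charge each block for the switches that follow its $d$ rounds. A regular block has none with probability at least $p(m-d)=1-17\theta$. A block is irregular with probability at most $12\theta$. So each block is charged at most $29\theta d$ switches in expectation. ■
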